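# On the Number of States Needed to Correlate Many Exponential Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states a Markov chain needs to generate $d$ exactly exponential random variables whose correlation coefficients match a given attainable matrix to within $\varepsilon$. The parallel composition of phase type distributions proposed by Buchholz uses a number of states that is exponential in $d$. We show that $O(\varepsilon^{-3}\log d)$ states suffice for variables that run in parallel, have equal rates and may end simultaneously. The same number suffices for arbitrary rates in Kulkarni's reward model, and $O(d\,\varepsilon^{-3}\log d)$ states suffice for a sequential composition with arbitrary rates. All three bounds are optimal up to constant factors in the worst case, also among chains with cycles, if $\varepsilon$ is small and $d\ge\varepsilon^{-\beta}$ for a fixed $\beta>2$. For parallel variables with arbitrary rates that never end simultaneously, we give a construction whose size is polynomial in $d$ and $1/\varepsilon$.

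## 1 Introduction

*Phase type distributions* (PHDs) allow dependent durations to be built into a *Continuous Time Markov Chain* (CTMC), at the cost of additional states. Examples are the failure times of the components of a system, which run in parallel, and the processing times of the tasks of a job, which run sequentially. For two exponential distributions, Bladt and Nielsen [5] and Buchholz [7] constructed PHDs whose correlation approaches the extreme values as the number $n$ of phases grows. The representation in [7] comes within $\varepsilon$ of correlation $1$ with about $4/\varepsilon$ phases.

Most systems have more than two components. Buchholz notes that his parallel composition extends to this case, but that the sizes of the PHDs multiply. For $d$ variables it has $(n+1)^d-1$ states, which is roughly $(4/\varepsilon)^d$. This paper determines how much of that growth is necessary. The marginal distributions have to be exactly exponential, and every correlation coefficient has to be within $\varepsilon$ of its target. For the worst attainable target, the required number of states has the following order.

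| Representation | Rates | Number of states |
|---|---|---|
| parallel, simultaneous endings allowed | equal | $\Theta(\varepsilon^{-3}\log d)$ |
| accumulated rewards | arbitrary | $\Theta(\varepsilon^{-3}\log d)$ |
| sequential | arbitrary | $\Theta(d\,\varepsilon^{-3}\log d)$ |

The upper bounds hold for all $d\ge2$ and $0<\varepsilon\le1$, and they are achieved by acyclic chains. The lower bounds hold for all chains if $\varepsilon$ is small and $d\ge\varepsilon^{-\beta}$, with constants that depend only on $\beta>2$.

The exponent $3$ has two sources. A path needs about $1/\varepsilon$ phases to make its duration predictable, and about $\varepsilon^{-2}\log d$ different paths are needed to encode a correlation matrix. Our main result is that these two costs multiply, however the paths share states or form cycles.

Section 2 defines the representations, and Section 3 discusses earlier work. The constructions are given in Section 4, together with a polynomial bound for parallel variables with arbitrary rates. Sections 5 and 6 contain the lower bounds, and Section 7 gives an explicit example. All theorems are proved in the appendix.

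## 2 Basic Model

Consider a CTMC $(Z_t)$ with transient states $1,\ldots,N$, initial vector $\boldsymbol\pi$ and sub-generator $\boldsymbol D$. We call $N$ its order. The absorbing state is $0$, and $D(i,0)$ is the rate of absorption from $i$. States that are never visited are removed. Let $L_i$ be the total time spent in state $i$, and for $f\in\mathbb R^N$ put

$$L(f)=\sum_i f(i)L_i .$$

We distinguish three kinds of representations of a vector $(X_1,\ldots,X_d)$.

* In a **reward representation** [12], $X_a=L(r_a)$ for non-negative vectors $r_a$.
* In a **parallel representation** [3], $X_a$ is the time at which the chain enters a set of states that contains $0$ and cannot be left. The parallel composition of [7] is the special case where the state space is a product and the coordinates move independently.
* In a **sequential representation**, the transient states are partitioned into blocks $B_1,\ldots,B_d$. The chain passes through the blocks in this order, and $X_a$ is the time spent in $B_a$. For $d=2$ this is the sequential composition of [5, 7, 9].

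Parallel and sequential representations are reward representations with rewards in $\{0,1\}$.

An exponential variable is *normalized* if it has rate $1$. Two normalized variables have the correlation coefficient $\rho_{X,Y}=E(XY)-1$. Its smallest possible value is $\rho_{\min}=1-\pi^2/6$, which is reached for $Y=\tau(X)$ with

$$\tau(x)=-\log(1-e^{-x}).$$

A $d\times d$ matrix $\boldsymbol R$ is *attainable* if it is the correlation matrix of some random vector with exponential marginals. This vector need not be of phase type. A representation *matches $\boldsymbol R$ within $\varepsilon$* if all $X_a$ are exactly exponential and

$$|\rho_{X_a,X_b}-\boldsymbol R(a,b)|\le\varepsilon\qquad\text{for all }a,b .$$

Let $N_{\rm rew}(d,\varepsilon)$, $N_{\rm par}(d,\varepsilon)$ and $N_{\rm seq}(d,\varepsilon)$ be the smallest numbers of states that suffice, in the respective class, to match every attainable matrix within $\varepsilon$ by normalized variables. Then $N_{\rm rew}\le N_{\rm par}$.

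Normalization is no restriction for reward and sequential representations, because each reward vector, or the rates of each block, can be scaled separately. For parallel representations it amounts to equal rates.

Logarithms are natural. We write $\|Y\|_p=(E|Y|^p)^{1/p}$, and distances between random variables refer to $\|\cdot\|_2$.

## 3 Related Work

Parallel representations are the multivariate PHDs of Assaf, Langberg, Savits and Shaked [3]. Reward representations form the larger class of Kulkarni [12]. Recent results on the relations between classes of multivariate PHDs can be found in [16]. PHDs that are coupled through their initial states are used for fitting in [4, 6], and [4] shows that its model has a reward representation.

The number of phases has mainly been studied for $d=2$. The PHD in [5] has rates $1,\ldots,n$ and reaches all coefficients from $1-\sum_{i\le n}i^{-2}$ to $1-\frac1n\sum_{i\le n}i^{-1}$. It is optimal in a restricted class of representations [9]. Buchholz [7] improves the positive end to $\rho^{+(n)}$, where $\rho^{+(1)}=0$ and $\rho^{+(n+1)}=\rho^{+(n)}+(1-\rho^{+(n)})^2/4$. The classical obstacle to high precision is the bound $1/n$ of Aldous and Shepp [1] for the squared coefficient of variation. We know of no earlier result that determines the order as a function of both $d$ and $\varepsilon$.

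The quantity $\varepsilon^{-2}\log d$ is the dimension in the Johnson–Lindenstrauss lemma [11]. Larsen and Nelson [13] proved that it is optimal unless $\varepsilon$ is very small, and Alon and Klartag [2] gave another proof. See [10] for the remaining range. The covariance matrix of a reward representation has rank at most $N$, so these arguments lead to a lower bound of order $\varepsilon^{-2}\log d$. Our lower bound is larger by the factor $1/\varepsilon$.

Several of our tools are known. The construction uses canonical forms [8, 7], Maurey's sampling argument [17], and the adjustment by ranks from Latin hypercube sampling [18]. The proof of Theorem 5 uses the point sets of [13] and the random rounding of [2]. The determinant formula in the proof of Theorem 4 comes from the theory of loop-erased walks [14, 15], and we include its derivation.

## 4 Generation of Representations from Tables

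We start from a line of phases $n,n-1,\ldots,1$, visited in this order, with rates $\mu_n>\cdots>\mu_1=1$. Let $S_j$ be the time at which phase $j$ is left. Its mean and variance are

$$m_j=\sum_{i=j}^n\mu_i^{-1},\qquad v_j=\sum_{i=j}^n\mu_i^{-2}.$$

Let $J\in\{1,\ldots,n\}$ be a *label* that is independent of the holding times and satisfies

$$P(J\le j)=u_j=\prod_{i=j+1}^n(1-\mu_i^{-1}).\tag{1}$$

Since $P(J=j\mid J\le j)=1/\mu_j$, the variable $S_J$ ends with rate $1$ in every phase. It is therefore a normalized exponential variable. This is the second canonical form in [7].

A *table* has rows $k=1,\ldots,K$, each with a probability and with labels $J_1(k),\ldots,J_d(k)$. Every column is required to have the distribution (1). A table defines two representations, both of which begin by drawing a row $k$.

In the sequential representation, block $a$ runs through its own copy of the phases $n,\ldots,J_a(k)$. The order is at most $dKn$, and for $a\ne b$

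$$\rho_{X_a,X_b}=E(m_{J_a}m_{J_b})-1.\tag{2}$$

In the parallel representation, all variables share one copy of the line, and $X_a$ ends when phase $J_a(k)$ is left. The order is $Kn$, and

$$\rho_{X_a,X_b}=E(m_{J_a}m_{J_b})-1+E\big(v_{\max(J_a,J_b)}\big).\tag{3}$$

We choose $\mu_j=(j+1)/2$. Then

$$u_j=\frac{j(j+1)}{n(n+1)},\qquad E(v_J)=\sum_{i=1}^n\frac{u_i}{\mu_i^2}\le\frac4n.\tag{4}$$

Thus sharing the holding times avoids the product state space and changes each coefficient by at most $4/n$. It remains to find a table with few rows.

**Theorem 1.** *Let $d\ge2$ and $n\ge1$. For every attainable $d\times d$ matrix $\boldsymbol R$ there is a table with*

$$K\le\lceil6\log(2d)\rceil\,\frac{n(n+1)}2$$

*rows whose sequential and parallel representations both match $\boldsymbol R$ within $121/n$. Hence there is an absolute constant $C$ such that, for $0<\varepsilon\le1$,*

$$N_{\rm rew}(d,\varepsilon)\le N_{\rm par}(d,\varepsilon)\le C\varepsilon^{-3}\log d,\qquad N_{\rm seq}(d,\varepsilon)\le Cd\,\varepsilon^{-3}\log d .$$

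A parallel representation needs at least $d$ states if all rates $\lambda_a$ are different, because each $-\lambda_a$ is an eigenvalue of $\boldsymbol D$. It also needs $d$ states if no two variables may end together, because the set of running variables then takes $d$ non-empty values. Even under both requirements, exponential growth can be avoided.

**Theorem 2.** *Let $\boldsymbol R$ be an attainable $d\times d$ matrix, let $\lambda_1,\ldots,\lambda_d>0$ and $n\ge1$. There is a parallel representation with these marginal rates and at most $2d^3n^2$ states that matches $\boldsymbol R$ within $76/n$. With at most $8d^7n^4$ states, one can additionally ensure that $P(X_a=X_b)=0$ for all $a\ne b$.*

We do not claim that the exponents in Theorem 2 are optimal.

## 5 Lower Bound for Parallel and Reward Representations

Let $g_i=(-\boldsymbol D)^{-1}(i,i)$. Given that state $i$ is visited, $L_i$ is a geometric sum of exponential holding times, so it is exponential with mean $g_i$. Define

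$$w_i=\tfrac12E(L_i^2)=g_iE(L_i),\qquad\kappa(f)=\sum_iw_if(i)^2 .\tag{5}$$

The value $\kappa(f)$ is small if $L(f)$ consists of many small contributions. For an Erlang distribution with $n$ phases and mean $1$ it equals $1/n$. The first step shows that all variables with a small $\kappa$ are close to one space of low dimension.

**Theorem 3.** *For every set $B$ of transient states and every $\Lambda>0$ there is a linear space $\mathcal H$ of square integrable random variables with $\dim\mathcal H\le2|B|/\Lambda$ such that*

$$\operatorname{dist}(L(f),\mathcal H)^2\le\Lambda\,\kappa(f)$$

*for all $f$ that vanish outside $B$.*

The second step shows that a nearly extreme correlation forces $\kappa$ to be small. No assumption is made about the transitions within the chain or within its blocks.

**Theorem 4.** *Let $X$ and $Y$ be two normalized exponential variables of a reward representation.*

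*(i) If $\rho_{X,Y}\le\rho_{\min}+\varepsilon$, then for every $\eta\in(0,1]$ there is a vector $f$ with*

$$\|X-L(f)\|_2\le\eta,\qquad\kappa(f)\le2304\,\eta^{-8}\varepsilon .$$

*(ii) If the representation is sequential, $X$ belongs to block $B$, $Y$ belongs to another block and $\rho_{X,Y}\ge1-\varepsilon$, then $\sum_{i\in B}w_i\le2\varepsilon$.*

By Theorems 3 and 4, all variables that have a partner as in (i) are within a fixed distance $\eta$ of a space of dimension $O(\varepsilon N)$. This does not yet bound the rank of their correlation matrix to accuracy $\varepsilon$, because $\eta$ is much larger than $\varepsilon$. The third step shows that a small constant distance is nevertheless enough.

**Theorem 5.** *For every $\beta>2$ there are $c_0,\eta,\varepsilon_0\in(0,1)$ such that, for $0<\varepsilon\le\varepsilon_0$ and every integer $p\ge\varepsilon^{-\beta}/4$, some attainable $p\times p$ matrix $\boldsymbol R_0$ has the following property. If the correlation coefficients of normalized exponential variables $X_1,\ldots,X_p$ are within $\varepsilon$ of $\boldsymbol R_0$, and all $X_a$ are within distance $\eta$ of a linear space $\mathcal H$, then*

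$$\dim\mathcal H\ge c_0\,\varepsilon^{-2}\log p .$$

Let $\xi_1,\ldots,\xi_p$ be normalized exponential variables with correlation matrix $\boldsymbol R_0$, where $p=\lfloor d/2\rfloor$. As target we take the correlation matrix of

$$(\xi_1,\ldots,\xi_p,\ \tau(\xi_1),\ldots,\tau(\xi_p)),\tag{6}$$

with one independent exponential variable added if $d$ is odd.

**Theorem 6.** *For every $\beta>2$ there are $c,\varepsilon_1>0$ such that, for $0<\varepsilon\le\varepsilon_1$ and $d\ge\varepsilon^{-\beta}$, every reward representation that matches the target (6) within $\varepsilon$ has at least $c\,\varepsilon^{-3}\log d$ states. In this range, $N_{\rm rew}(d,\varepsilon)$ and $N_{\rm par}(d,\varepsilon)$ are both $\Theta(\varepsilon^{-3}\log d)$.*

Some condition on $d$ is necessary, since $O(\varepsilon^{-2})$ states suffice for fixed $d$ by Theorem 2.

## 6 Lower Bound for Sequential Representations

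A block of a sequential representation generates its own variable, and it also carries information from earlier blocks to later ones. We choose a target that makes both tasks expensive. Let $p=\lfloor d/3\rfloor$, let $\xi_1,\ldots,\xi_p$ have the correlation matrix $\boldsymbol R_0$ of Theorem 5, and let $\zeta$ be an independent normalized exponential variable. The target is the correlation matrix of

$$(\xi_1,\ldots,\xi_p,\ \underbrace{\zeta,\ldots,\zeta}_{d-2p},\ \xi_1,\ldots,\xi_p).\tag{7}$$

**Theorem 7.** *For every $\beta>2$ there are $c,\varepsilon_1>0$ such that the following holds for $0<\varepsilon\le\varepsilon_1$ and $d\ge\varepsilon^{-\beta}$. In every sequential representation that matches the target (7) within $\varepsilon$, each of the $d-2p$ middle blocks has at least $c\,\varepsilon^{-3}\log d$ states. In this range, $N_{\rm seq}(d,\varepsilon)=\Theta(d\,\varepsilon^{-3}\log d)$.*

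Up to a constant factor, a single block may therefore need as many states as a parallel representation of the whole vector.

## 7 Example

The constants in Theorem 1 are large, but explicit tables can be small. Consider a system with $n+1$ pairs of components, where $n$ is prime. The target correlation of the failure times is $\rho_{\min}$ within a pair and $0$ between different pairs.

We use the rates $\mu_j=j$ of [5], for which (1) is the uniform distribution. The rows are the $n^2$ equally likely pairs $(x,y)$ of residues modulo $n$. Each of the $n+1$ forms $y$ and $x+sy$, $s=0,\ldots,n-1$, defines a label $J\in\{1,\ldots,n\}$. The two components of the corresponding pair receive the labels $J$ and $n+1-J$.

Labels from different pairs are independent. By (3) and the formula of [5] quoted in Section 3,

$$\rho_{\rm between}=\frac1n,\qquad\rho_{\rm within}=1-\sum_{i=1}^n\frac1{i^2}+\sum_{i=1}^n\frac{\max(2i-n,0)}{n\,i^2}.$$

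So $n^3$ states match the target within $2/n$.

For $n=11$ we obtain $24$ exactly exponential failure times from $1331$ states, with coefficients $0.091$ and $-0.519$. The parallel composition of the PHDs from [5] realizes the zero coefficients exactly. However, it needs $8$ phases per component to reach $-0.519$, which gives $9^{24}-1\approx8\cdot10^{22}$ states.

## 8 Conclusions

A product state space is not needed to match the correlation coefficients of many exponential distributions. For small $\varepsilon$ and $d\ge\varepsilon^{-\beta}$ with $\beta>2$, a mixture of lines of phases has the optimal worst-case order among reward representations, among parallel representations with equal rates, and among sequential representations. Shared states and cycles can improve only the constant.

The constants in our upper and lower bounds are far apart. We have not determined the optimal order for smaller $d$, or for parallel representations with different rates or without simultaneous endings. The question in [7] whether $\rho^{+(n)}$ is exactly optimal for two variables is not settled here.

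## Appendix A: Proof of Theorem 1

**Discretization.** Let $\xi_1,\ldots,\xi_d$ be normalized exponential variables with correlation matrix $\boldsymbol R$. Put $t_j=-\log u_j$, with $t_0=\infty$, and set $J_a=j$ if $t_j\le\xi_a<t_{j-1}$. Then $J_a$ has the distribution (1).

Both $m_j=\sum_{i=j+1}^{n+1}2/i$ and $t_j$ lie in the interval

$$\Big[2\log\frac{n+1}{j+1},\ 2\log\frac{n+1}{j}\Big],$$

so $|m_j-t_j|\le2/j$. For $j\ge2$ we have $t_{j-1}-t_j=\log\frac{j+1}{j-1}\le4/j$. Given $J_a=1$, the excess $\xi_a-t_1$ is a normalized exponential variable. In both cases, the conditional $3/2$-norm of $\xi_a-m_j$ given $J_a=j$ is at most $6/j$. Moreover,

$$E(J^{-3/2})=\frac2{n(n+1)}\sum_{j=1}^nj^{-1/2}\le4n^{-3/2},\qquad\text{so}\qquad\|1/J\|_{3/2}\le\frac3n.\tag{8}$$

Hence $\|\xi_a-m_{J_a}\|_{3/2}\le18/n$. Jensen's inequality gives $\|m_J\|_3\le\|S_J\|_3=6^{1/3}<2$. By Hölder's inequality,

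$$|E(m_{J_a}m_{J_b})-E(\xi_a\xi_b)|\le72/n.\tag{9}$$

Put $\ell=\lceil6\log(2d)\rceil\ge9$ and $K=\ell n(n+1)/2$.

**The case $d<n$.** By Carathéodory's theorem, the law of $(J_1,\ldots,J_d)$ can be replaced by one with at most $d(n-1)+\binom d2+1\le K$ atoms, without changing the marginals or the values $E(m_{J_a}m_{J_b})$. The atoms form the table. The error is at most $76/n$ by (2)–(4) and (9).

**The case $d\ge n$.** Draw $K$ independent copies of $(J_1,\ldots,J_d)$ as equally likely rows. Let $C_{a,j}$ be the number of labels in column $a$ that are at most $j$. It is binomial with mean $Ku_j=\ell j(j+1)/2$. Chernoff's bound with relative deviation $2/(j+1)$ gives

$$P(|C_{a,j}-Ku_j|\ge\ell j)\le2e^{-\ell/3}.$$

The product $m_{J_a}m_{J_b}$ has second moment at most $E(S_J^4)=24$. It is bounded by $m_1^2\le4\log^2(n+1)\le4n$. By Bernstein's inequality, its average over the rows differs from its mean by more than $9/n$ with probability at most

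$$2\exp\Big(-\frac{81K/n^2}{48+24}\Big)\le2e^{-\ell/3}.$$

Since $(2dn+d^2)e^{-\ell/3}\le3/4$, we can fix a sample in which none of these deviations occurs. In this sample, $Ku_{j-1}\le C_{a,j}\le Ku_{j+1}$ for $1\le j<n$.

To make the marginals exact, rank the entries of each column in increasing order, breaking ties arbitrarily. Give the new label $j$ to the ranks in $(Ku_{j-1},Ku_j]$. The numbers $Ku_j$ are integers, so every column now has exactly the distribution (1).

By the bounds on $C_{a,j}$, each label changes by at most one. If the new label is $j$, the value of $m$ therefore changes by at most $2/j$. With respect to a uniformly chosen row, this change has $3/2$-norm at most $6/n$ by (8). The new values of $m$ have $3$-norm at most $2$, and the old values have $3$-norm at most $4$. By Hölder's inequality, each average product changes by at most $36/n$.

By (2)–(4) and (9), the total error is at most $(72+9+36+4)/n=121/n$. The bounds on the order follow with $n=\lceil121/\varepsilon\rceil$. ∎

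## Appendix B: Proof of Theorem 2

Let $\nu_1\ge\cdots\ge\nu_h$ be a list that contains all $dn$ rates $\lambda_a\mu_i$, with multiplicity. Consider a line of phases with these rates, and let $T_l$ be the time at which its $l$th phase ends.

Fix $a$ and $j$, and start a counter at $n$. If its value is $i$ at the end of phase $l$, decrease it by one with probability $\lambda_a\mu_i/\nu_l$. By induction, the rate $\lambda_a\mu_i$ of the current value always occurs at a position $\ge l$ of the list, because the counter is decreased with certainty when $\nu_l=\lambda_a\mu_i$. So the rule is well defined, and the counter leaves the value $j$ at the end of some phase $I_{a,j}\le h$.

The index $I_{a,j}$ is independent of the holding times. The counter leaves $i$ with rate $\lambda_a\mu_i$ in every phase. Hence $\lambda_aT_{I_{a,j}}$ has the same law as $S_j$.

Take $(J_1,\ldots,J_d)$ from the discretization in Appendix A. Given these labels, let $(I_1,\ldots,I_d)$ be any coupling of the laws of $I_{a,J_a}$. All of this is done independently of the holding times. Put $X_a=T_{I_a}$.

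Then $X_a$ is exponential with rate $\lambda_a$. Given the labels, $\lambda_aX_a$ has mean $m_{J_a}$ and variance $v_{J_a}$. By the Cauchy–Schwarz inequality and (4), the expected conditional covariance of $\lambda_aX_a$ and $\lambda_bX_b$ is at most $4/n$ in absolute value. With (9), the error is at most $76/n$.

By Carathéodory's theorem, the law of $(I_1,\ldots,I_d)$ can be concentrated on at most $d(h-1)+\binom d2+1\le2dh$ of its atoms, without changing its marginals or the values $E(X_aX_b)$. One copy of the line for each atom gives a parallel representation of order at most $2dh^2$. The choice $h=dn$ proves the first claim.

For the second claim, add $d^2n^2$ phases of rate $dn\lambda_a$ for every $a$, so that $h\le2d^3n^2$. We show that $P(I_{a,j}=l)\le1/d$ for all $l$.

* If $\nu_l\ge dn\lambda_a$, this follows from $\mu_j\le n$.
* In each phase added for $a$, a running counter is decreased with probability at least $1/(dn)$. It needs at most $n$ decreases. By Markov's inequality, it is still running after these phases with probability at most $dn^2/(d^2n^2)=1/d$. This covers all remaining $l$.

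For given labels, the $d\times h$ matrix with entries $P(I_{a,J_a}=l)$ therefore has row sums $1$ and column sums at most $1$. By Birkhoff's theorem it is a convex combination of matrices of injective maps. So the coupling can be chosen such that $I_1,\ldots,I_d$ are always distinct. The reduction to fewer atoms keeps this property. ∎

## Appendix C: Proof of Theorem 3

Consider the linear map $x\mapsto\sum_{i\in B}x_iL_i/\sqrt{w_i}$ from the Euclidean space $\mathbb R^B$ to the square integrable random variables. By (5), its squared singular values sum to $2|B|$. Thus at most $2|B|/\Lambda$ of them exceed $\Lambda$.

Let $\mathcal H$ be spanned by the corresponding left singular vectors. The image of $x$ has squared distance at most $\Lambda|x|^2$ from $\mathcal H$. For $x_i=\sqrt{w_i}f(i)$, the image is $L(f)$ and $|x|^2=\kappa(f)$. ∎

## Appendix D: Proof of Theorem 4

**Conditioning on the loop-erased path.** Let $i_1$ be the initial state, and let $i_{j+1}$ be the state entered after the last visit to $i_j$. Stopping before absorption gives a sequence $\Gamma=(i_1,\ldots,i_k)$ of distinct states.

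For $s\in[0,\infty)^N$ put $\boldsymbol A=\operatorname{diag}(s)-\boldsymbol D$, and let $\boldsymbol A_U$ be its principal submatrix on a set $U$. Give a walk $x_0,\ldots,x_t$, with $x_u\ne x_{u+1}$, the weight

$$\prod_{u<t}\boldsymbol D(x_u,x_{u+1})\Big/\prod_{u\le t}\boldsymbol A(x_u,x_u).$$

By the Neumann series, $\boldsymbol A_U^{-1}(i,j)$ is the total weight of the walks from $i$ to $j$ within $U$. The trajectories that follow a given walk and are then absorbed contribute its weight, multiplied by $\boldsymbol\pi(x_0)D(x_t,0)$, to $E(e^{-L(s)})$.

Fix $\gamma=(i_1,\ldots,i_k)$ with $P(\Gamma=\gamma)>0$, and let $U_j$ consist of all transient states except $i_1,\ldots,i_{j-1}$. Walks with $\Gamma=\gamma$ correspond bijectively to sequences of $k$ closed walks, where the $j$th is based at $i_j$ and stays in $U_j$. Therefore

$$E(e^{-L(s)};\Gamma=\gamma)=\boldsymbol\pi(i_1)\,D(i_k,0)\prod_{j<k}\boldsymbol D(i_j,i_{j+1})\prod_{j\le k}\boldsymbol A_{U_j}^{-1}(i_j,i_j).$$

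By Cramer's rule, the last product telescopes to $\det\boldsymbol A_U/\det\boldsymbol A$, where $U=U_{k+1}$ and an empty determinant is $1$. Thus

$$F(s):=\log E(e^{-L(s)}\mid\Gamma=\gamma)=\log\det\boldsymbol A_U-\log\det\boldsymbol A+\text{const}.$$

Let $\boldsymbol G=\boldsymbol A^{-1}$, and let $\boldsymbol H$ be $\boldsymbol A_U^{-1}$ extended by zeros. The expansion into walks shows that $0\le\boldsymbol H\le\boldsymbol G$ entrywise. Differentiation gives

$$\partial_iF=\boldsymbol H(i,i)-\boldsymbol G(i,i),\qquad\partial_i\partial_jF=\boldsymbol G(i,j)\boldsymbol G(j,i)-\boldsymbol H(i,j)\boldsymbol H(j,i)\ge0.\tag{10}$$

Write $\hat g_i\in[0,g_i]$ for $\boldsymbol H(i,i)$ at $s=0$. It is a function of $\Gamma$. At $s=0$, (10) yields

$$E(L_i\mid\Gamma)=g_i-\hat g_i,\qquad\operatorname{Var}(L_i\mid\Gamma)=g_i^2-\hat g_i^2\ge g_iE(L_i\mid\Gamma),\qquad\operatorname{Cov}(L_i,L_j\mid\Gamma)\ge0.\tag{11}$$

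**Part (ii).** If $i$ and $j$ lie in different blocks, then $\boldsymbol G(i,j)\boldsymbol G(j,i)=0$. So $\operatorname{Cov}(X,Y\mid\Gamma)=0$ by (10). With (11) and (5),

$$2\varepsilon\ge E\big((X-Y)^2\big)\ge E\operatorname{Var}(X-Y\mid\Gamma)\ge E\operatorname{Var}(X\mid\Gamma)\ge\sum_{i\in B}w_i .$$

**Part (i).** Write $X=L(r)$, $M=E(X\mid\Gamma)$ and $M'=E(Y\mid\Gamma)$. The rewards are non-negative, so (11) implies $E(XY)\ge E(MM')$.

Let $\Phi(x)=\int_0^x\tau(u)\,du$. The region under the graph of $\tau$ is symmetric about the diagonal and has area $\pi^2/6$. Its part with first coordinate at most $x$ has area $\Phi(x)$, and its part with second coordinate at most $y$ has area $\Phi(y)$. Their intersection has area at most $xy$. Hence

$$xy\ge\Phi(x)+\Phi(y)-\pi^2/6 .$$

The function $\Phi$ is concave and $E\Phi(X)=E\Phi(Y)=1$, so $E\Phi(M')\ge1$. The function $\Phi(x)+e^{-x}$ is concave as well, since $\Phi''(x)=-1/(e^x-1)$. Jensen's inequality now gives

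$$\varepsilon\ge\rho_{X,Y}-\rho_{\min}\ge E\Phi(M)-E\Phi(X)\ge E(e^{-X})-E(e^{-M}).\tag{12}$$

Next we bound the right-hand side from below. The mixed derivatives in (10) are non-negative and $F(0)=0$, so $F(r)\ge\sum_iF(r(i)e_i)$, where $e_i$ is the $i$th unit vector. A determinant is affine in each diagonal entry, so

$$F(te_i)=\log\frac{1+t\hat g_i}{1+tg_i}.$$

Also $r(i)g_i\le1$, since otherwise $r(i)L_i\le X$ would have a heavier tail than $X$. Using $M=\sum_ir(i)(g_i-\hat g_i)$ and (11), we obtain

$$F(r)+M\ge\sum_i\int_{r(i)\hat g_i}^{r(i)g_i}\frac{t\,dt}{1+t}\ge\frac14\sum_ir(i)^2(g_i^2-\hat g_i^2)\ge\frac14\sum_ir(i)^2g_iE(L_i\mid\Gamma).$$

Since $E(e^{-X}\mid\Gamma)-e^{-M}\ge e^{-M}(F(r)+M)$, inequality (12) implies

$$\sum_ir(i)^2g_i\,E(L_ie^{-M})\le4\varepsilon.\tag{13}$$

It remains to remove the factor $e^{-M}$. Put $\theta=\eta^8/576$ and

$$I=\{i:E(L_ie^{-M})\ge\theta E(L_i)\}.$$

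Let $f$ equal $r$ on $I$ and $0$ elsewhere. By (13), $\kappa(f)\le4\varepsilon/\theta=2304\,\eta^{-8}\varepsilon$.

For $i\notin I$, apply Jensen's inequality to $y\mapsto y^{-1/2}$ under the probability measure with density $L_i/E(L_i)$. This gives $E(L_ie^{M/2})\ge\theta^{-1/2}E(L_i)$. The remainder $W=X-L(f)$ satisfies $0\le W\le X$, and therefore

$$\theta^{-1/2}E(W)\le E(Xe^{M/2})=E(Me^{M/2})\le E(Xe^{X/2})=4 .$$

Finally, $\|W\|_2^4\le E(W)E(W^3)\le24\sqrt\theta=\eta^4$. ∎

## Appendix E: Proof of Theorem 5

**A family of attainable matrices.** Assume $\varepsilon\le1/30$, and put $h=\lfloor p/2\rfloor$ and $k=\lfloor(30\varepsilon)^{-2}\rfloor$. From $p\ge\varepsilon^{-\beta}/4$ we get $h/k\ge p^{1-2/\beta}$.

Let $y_1,\ldots,y_h$ be the standard basis of $\mathbb R^h$. For each $a$ with $h<a\le p$, let $y_a$ be a sum of $k$ distinct basis vectors, divided by $\sqrt k$. The number of choices is

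$$\binom hk^{p-h}\ge\exp\Big(\frac{pk}2\Big(1-\frac2\beta\Big)\log p\Big).\tag{14}$$

Let $g$ be a standard Gaussian vector in $\mathbb R^h$. Given $g$, draw the $\xi_a$ independently from the normalized exponential distribution, conditioned to lie above its median if $\langle g,y_a\rangle>0$ and below it otherwise. Each $\xi_a$ is a normalized exponential variable, and $E(\xi_a\mid g)=1+\operatorname{sign}\langle g,y_a\rangle\log2$. By the arcsine formula for the signs of Gaussian variables,

$$\rho_{\xi_a,\xi_b}=\frac{2(\log2)^2}\pi\arcsin\langle y_a,y_b\rangle\qquad(a\ne b).$$

Two different choices thus give attainable matrices that differ by at least $0.3/\sqrt k\ge9\varepsilon$ in some off-diagonal entry.

**One of the matrices needs a high dimension.** Let $q$ be the smallest integer such that every matrix of the family is within $2\varepsilon$, entrywise, of the Gram matrix of some $x_1,\ldots,x_p\in\mathbb R^q$. Let $\boldsymbol R_0$ be a member that requires dimension $q$. We claim that

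$$q\ge c_1\varepsilon^{-2}\log p\tag{15}$$

for some $c_1\in(0,1)$ that depends only on $\beta$.

Put $Q=72\varepsilon^{-2}\log p$. We may assume $q\le Q$. Round every coordinate of every $x_a$, independently and without bias, to an adjacent multiple of $Q^{-1/2}$. Since $|x_a|\le2$, the rounded vectors satisfy $|\tilde x_a|\le3$. For $a\ne b$,

$$\langle\tilde x_a,\tilde x_b\rangle-\langle x_a,x_b\rangle=\langle\tilde x_a-x_a,x_b\rangle+\langle\tilde x_a,\tilde x_b-x_b\rangle .$$

Apply Hoeffding's inequality to both terms, conditioning on $\tilde x_a$ for the second. Each exceeds $\varepsilon/2$ in absolute value with probability at most $2e^{-\varepsilon^2Q/18}=2p^{-4}$. So some rounding changes all off-diagonal inner products by at most $\varepsilon$. These rounded vectors give the off-diagonal entries within $3\varepsilon$, and hence they identify the member of the family.

Each $\sqrt Q\,\tilde x_a$ is an integer vector of $\ell_1$-norm at most $b=\lfloor3\sqrt{qQ}\rfloor$. There are at most

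$$2^q\binom{q+b}q\le2^{2q+b}\le2^{5\sqrt{qQ}}$$

such vectors. Comparison with (14) gives $5\sqrt{qQ}\log2\ge\frac k2(1-2/\beta)\log p$. Since $k\ge\varepsilon^{-2}/1800$, this proves (15).

**Small remainders need few dimensions.** We use the Johnson–Lindenstrauss lemma [11] in its form for inner products: there is an absolute constant $C_0$ such that, for $0<\delta\le1$ and $p\ge2$, the Gram matrix of any $p$ vectors of norm at most $1$ is within $\delta$, entrywise, of a Gram matrix of rank at most $C_0\delta^{-2}\log p$.

Choose $\eta\in(0,1)$ with $C_0\eta^4\le c_1/2$, and put $\varepsilon_0=\min(1/30,\eta^2)$. Let $X_a$ and $\mathcal H$ be as in the theorem, with $\dim\mathcal H<\infty$. Subtracting the mean from every variable increases neither the distances nor the dimension. Decompose each $X_a-1$ into its projection onto the centered space and an orthogonal remainder of norm at most $\eta$.

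The correlation matrix is the sum of the Gram matrices of the projections and of the remainders. Apply the lemma to the remainders divided by $\eta$, with $\delta=\varepsilon/\eta^2$. It follows that $\boldsymbol R_0$ is within $2\varepsilon$ of a Gram matrix of rank at most

$$\dim\mathcal H+C_0\eta^4\varepsilon^{-2}\log p .$$

By (15), the theorem holds with $c_0=c_1/2$. ∎

## Appendix F: Proof of Theorem 6

Take $c_0,\eta,\varepsilon_0$ from Theorem 5, put $\varepsilon_1=\varepsilon_0$, and note that $p\ge d/4$. Consider a reward representation of order $N$ that matches (6) within $\varepsilon$, and normalize its variables.

For $a\le p$ we have $\rho_{X_a,X_{p+a}}\le\rho_{\min}+\varepsilon$. Theorem 4(i) gives vectors $f_a$ with $\|X_a-L(f_a)\|_2\le\eta/2$ and $\kappa(f_a)\le C_1\varepsilon$, where $C_1=2304(2/\eta)^8$.

Apply Theorem 3 to the set of all transient states, with $\Lambda=\eta^2/(4C_1\varepsilon)$. Then $X_1,\ldots,X_p$ are within distance $\eta$ of a space of dimension at most $8C_1\eta^{-2}\varepsilon N$. By Theorem 5,

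$$8C_1\eta^{-2}\varepsilon N\ge c_0\,\varepsilon^{-2}\log p .$$

This is the lower bound. The upper bound is Theorem 1. ∎

## Appendix G: Proof of Theorem 7

Take $c_0,\eta,\varepsilon_0$ from Theorem 5. For $\varepsilon\le\varepsilon_0$ we have $p\ge d/4$, and there are at least two middle blocks. Normalize all variables. Fix a middle block $B$, and let $T$ be the time spent in it. Theorem 4(ii), applied with another middle block, gives $\sum_{i\in B}w_i\le2\varepsilon$.

Choose $x_0>0$ and then $t_0>0$, depending only on $\eta$, such that

$$\sqrt{2e^{-x_0}}\le\eta/4,\qquad x_0\sqrt{t_0}\le\eta/4 .$$

For $a\le p$, put $\bar X_a=\min(X_a,x_0)$ and $X_a^*=X_{d-p+a}$. The target correlation of $X_a$ and $X_a^*$ is $1$, so $\|X_a-X_a^*\|_2^2\le2\varepsilon$.

For $i\in B$, let $f_a(i)$ be the expectation of $\min(X_a^*,x_0)$ when the chain is started in $i$. Put $f_a=0$ outside $B$. Then $\kappa(f_a)\le2x_0^2\varepsilon$. Consider

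$$W_a=\bar X_aT-L(f_a)=\int_0^\infty\mathbf 1_{\{Z_t\in B\}}\big(\bar X_a-f_a(Z_t)\big)\,dt .$$

On the event $\{Z_t\in B\}$, the variable $X_a$ is determined by the history up to time $t$. On the same event, $f_a(Z_t)$ is the conditional expectation of $\min(X_a^*,x_0)$ given this history. Therefore

$$E|W_a|\le E\big(T\,|X_a-X_a^*|\big)\le2\sqrt\varepsilon .$$

Since $|W_a|\le x_0T$, we get

$$\|W_a\|_2^4\le E|W_a|\;E|W_a|^3\le12x_0^3\sqrt\varepsilon .$$

Choose $\varepsilon_1\le\varepsilon_0$ so small that $\|W_a\|_2\le\eta t_0/4$ whenever $\varepsilon\le\varepsilon_1$.

Apply Theorem 3 to $B$ with $\Lambda=\eta^2t_0^2/(32x_0^2\varepsilon)$. This gives a space $\mathcal H$ of dimension at most $C_2\varepsilon|B|$, where $C_2$ depends only on $\eta$. Every $L(f_a)$ is within distance $\eta t_0/4$ of $\mathcal H$, so every $\bar X_aT$ is within distance $\eta t_0/2$.

Multiply all elements of $\mathcal H$ by the random variable $\mathbf 1_{\{T\ge t_0\}}/T$, which is bounded by $1/t_0$. The resulting space $\mathcal H'$ has no larger dimension, and $\bar X_a\mathbf 1_{\{T\ge t_0\}}$ is within distance $\eta/2$ of it. Furthermore,

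$$\big\|X_a-\bar X_a\mathbf 1_{\{T\ge t_0\}}\big\|_2\le\|X_a-\bar X_a\|_2+x_0\sqrt{P(T<t_0)}\le\sqrt{2e^{-x_0}}+x_0\sqrt{t_0}\le\eta/2 .$$

Thus $X_1,\ldots,X_p$ are within distance $\eta$ of $\mathcal H'$, and Theorem 5 gives

$$C_2\,\varepsilon\,|B|\ge c_0\,\varepsilon^{-2}\log p .$$

There are at least $d/3$ middle blocks, which proves the lower bound for $N_{\rm seq}$. The upper bound is Theorem 1. ∎
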